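# The Worst-Case Cost of Monotone Prices in a Dual Market Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells from one inventory, with scheduled replenishments and full backlogging, in an on-site market and in a long-distance market that is served one period later. Chen, Fleischhacker and Katehakis showed that under multiplicative demand noise an optimal price can rise when inventory rises. We determine how much the firm can lose by never pricing in this way. Suppose that revenues are concave, inventory costs are convex, the two noise factors are independent or positively dependent, and the on-site factor is at most $K$ times its mean. Then some policy with both prices nonincreasing in inventory earns at least the fraction $K/(2K-1)$ of the optimal gain over not selling, for every horizon and initial inventory. No larger fraction can be guaranteed, even with two periods and deterministic long-distance demand. For $n$ markets with arbitrarily dependent factors, all bounded by $K$, the best guarantee lies between $\max\{1/n,1/K\}$ and $(n+K-2)/(nK-1)$. It is therefore exactly $1/K$ when the number of markets is unrestricted.

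## 1 Introduction

We consider a retailer that receives scheduled deliveries of one product over $T$ periods and sets two prices in each period. One applies in the store, where customers are served at once. The other applies to distant customers, whose orders can wait a period. Both markets draw on the same stock. This is the dual market model of Chen, Fleischhacker and Katehakis [6].

A basic prescription of dynamic pricing is that more stock should not lead to a higher price. We call a policy *monotone* if it follows this prescription in every market and period. Such a policy is easy to explain and audit, and it opens each market at a single inventory threshold. It is shown in [6] that monotone policies are optimal when on-site demand noise is additive, but need not be when noise is multiplicative. That leaves the retailer with a question. Is the departure from monotonicity a curiosity, or does a substantial part of the profit depend on it?

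We answer this question in the worst case. Measure a policy by its *gain*, which is its expected profit minus that of keeping both markets closed. Suppose the multiplicative noise factors have mean one and are independent or positively dependent, and let $K$ bound the on-site factor. The largest fraction of the optimal gain that monotone policies always attain is
$$\rho=\frac{K}{2K-1}.$$
No bound on the long-distance factor is needed. At $K=1$ the fraction is one, which recovers the additive result of [6]. It is $5/6$ if on-site demand can exceed its mean by a quarter. It is $2/3$ if on-site demand can be twice its mean, as in the numerical example of [6].

The policy averages two rules. The first lets on-site demand grow with inventory so slowly that it never crowds out long-distance sales. The second sells on site only. The main step is to prove that the first rule falls short of the optimum by at most $1-1/K$ times the gain of the second.

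Section 2 reviews related work and Section 3 gives the model. Section 4 presents the guarantee, the matching example and the results for many markets. Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Literature Review

Monotone prices are a standard conclusion in single market models, including those of Gallego and van Ryzin [12] and Federgruen and Heching [8]. The closest work to ours is [6], which supplies the model, the additive result and a numerical example of non-monotone prices. It does not bound the loss from using monotone prices.

The same difficulty arises in sourcing from several suppliers with random yields; see Federgruen and Yang [9] and Chen, Feng and Seshadri [5]. That literature looks for weaker structure in the optimal policy. Feng and Shanthikumar [11] establish almost-threshold policies, a result since strengthened in [14], and Feng, Jia and Shanthikumar [10] treat dependent supplies. We impose the stronger structure and compute its cost.

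Our question is in the spirit of the guarantees for static prices of Besbes, Elmachtoub and Sun [4] for reusable resources, and of Bergquist and Elmachtoub [3] for queues. Ben-Moshe, Hart and Nisan [2] ask what a monotonicity requirement costs in multi-good mechanism design. We know of no earlier guarantee for monotone prices in several markets with multiplicative noise.

Some ingredients are borrowed. The trade-off in our worst-case examples is of the kind that gives Ball and Queyranne [1] the ratio $1/(2-r)$ for online booking with fare ratio $r$. Here $1/K$ takes the place of $r$, although the firm knows all the distributions. We also use the chord bound for the expectation of a convex function [13] and standard monotone comparative statics [15].

## 3 The Basic Model

In period $t$ the firm observes its inventory $I$ and receives a scheduled quantity $q_t$. For $i=s$ (on site) and $i=\ell$ (long distance) it chooses a mean demand $d_i\in[0,\bar d_{i,t}]$, where $0\le\bar d_{i,t}<\infty$. A higher mean demand corresponds to a lower price. The expected revenue $R_{i,t}(d_i)$ is continuous and concave, with $R_{i,t}(0)=0$. Realized demand is
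$$D_{i,t}=\epsilon_{i,t}d_i+\omega_{i,t},\qquad \epsilon_{i,t}\ge0,\quad \mathbf E\epsilon_{i,t}=1,\quad \mathbf E\omega_{i,t}=0 .$$
Different periods are independent, and the additive terms are independent of the multiplicative factors.

Unmet demand is backlogged. A convex Lipschitz cost $H_t$ is charged after on-site demand is subtracted and before long-distance demand is subtracted. For a continuation value $U$ and a discount factor $\alpha\in(0,1]$, put
$$J_t^U(I,d)=R_{s,t}(d_s)+R_{\ell,t}(d_\ell)-\mathbf EH_t(I+q_t-D_{s,t})+\alpha\,\mathbf EU(I+q_t-D_{s,t}-D_{\ell,t}).$$
The optimal profit is $V_t(I)=\max_dJ_t^{V_{t+1}}(I,d)$, where $V_{T+1}$ is concave and Lipschitz. This includes the costs used in [6],
$$H_t(x)=c_hx^++c_px^-,\qquad V_{T+1}(I)=-c_eI^-, \tag{1}$$
where $x^\pm=\max\{\pm x,0\}$. We do not impose the conditions of [6] that compare marginal revenues with these unit costs.

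A policy $\pi$ specifies functions $d_{i,t}(I)$, and it is *monotone* if they are all nondecreasing. Let $V_t^\pi$ be its expected profit, and let $V_t^0$ be that of the policy $d\equiv0$. The *gain* of $\pi$ is $V_t^\pi-V_t^0$. A baseline is needed because even the optimal profit can be negative. Under (1) with $c_h=0$, no additive noise, and nonnegative inventory and deliveries, $V_t^0=0$ and the gain is the profit itself.

**Assumption 1.** There is a constant $K\ge1$ such that, in every period, $\epsilon_{s,t}\le K$ and
$$\mathbf E\big[(\epsilon_{s,t}-1)\,\mathbf 1\{\epsilon_{s,t}u+\epsilon_{\ell,t}a\ge\tau\}\big]\ge0\quad\text{for all }u,a\ge0,\ \tau\in\mathbb R. \tag{2}$$

Condition (2) says that high total demand is not evidence of low on-site demand. It holds for independent factors. More generally, it holds when both factors are nondecreasing functions of a common list of independent shocks, because nondecreasing functions of independent variables have nonnegative covariance [7]. This covers the perfect positive correlation considered in [6].

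Throughout, $\beta=1-1/K$, so that $K/(2K-1)=1/(1+\beta)$.

## 4 Performance of Monotone Policies

In §4.1 we reduce the problem to one period. In §4.2 we construct the policy, and in §4.3 we show that its guarantee is the best possible. Section 4.4 treats many markets and arbitrary correlation.

### 4.1 Reduction to One Period

For $\rho\in(0,1]$ define $W_{T+1}=V_{T+1}$ and
$$W_t(I)=(1-\rho)\,J_t^{W_{t+1}}(I,0)+\rho\max_dJ_t^{W_{t+1}}(I,d). \tag{3}$$
This is the optimal profit of a firm that prices freely but must close in each period, independently, with probability $1-\rho$.

**Lemma 1.**

(i) $W_t$ is concave and Lipschitz.

(ii) $W_t\ge\rho V_t+(1-\rho)V_t^0$.

(iii) If a policy $\pi$ satisfies $J_t^{W_{t+1}}(I,d_t(I))\ge W_t(I)$ for all $t$ and $I$, then $V_t^\pi\ge W_t$.

Fix a period and put $x=I+q_t$. Write $u,\epsilon,R$ for the on-site mean demand, noise factor and revenue, and $a,\eta,Q$ for their long-distance counterparts. The functions
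$$H(z)=\mathbf EH_t(z-\omega_{s,t}),\qquad C(z)=-\alpha\,\mathbf EW_{t+1}(z-\omega_{s,t}-\omega_{\ell,t})$$
are convex and Lipschitz. The advantage of choosing $(u,a)$ over closing in this period is
$$g(x,u,a)=R(u)+Q(a)-\mathbf E[H(x-\epsilon u)-H(x)]-\mathbf E[C(x-\epsilon u-\eta a)-C(x)]. \tag{4}$$
It is concave and submodular in $(u,a)$. Let
$$G(x)=\max_{u,a}g(x,u,a),\qquad G_s(x)=\max_ug(x,u,0)\ge0 .$$
By Lemma 1, it suffices to find nondecreasing $u(x)$ and $a(x)$ with $g(x,u(x),a(x))\ge\rho G(x)$.

### 4.2 A Monotone Policy and Its Guarantee

Call problem (4) *regular* if $R,Q$ are strictly concave and continuously differentiable, and $H,C$ are twice continuously differentiable. We give the construction for regular problems and obtain the general case as a limit.

Let $(u^*(x),a^*(x))$ be the unique maximizer of (4), which is continuous in $x$. Define
$$\hat u(x)=\min_{y\le x}\{u^*(y)+x-y\},\qquad e(x)=\frac1K\sup_{z\le x}\hat u(z),$$
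$$b(x)=\arg\max_ag(x,e(x),a),\qquad v(x)=\arg\max_ug(x,u,0).$$
To obtain $e$ we limit the growth rate of the optimal on-site demand to one, take a running maximum, and divide by $K$. An extra unit of stock then raises realized on-site demand by at most one unit, whatever the noise.

**Lemma 2.** In a regular problem, $e$, $b$ and $v$ are nondecreasing.

The quantity $e(x)$ can err in either direction. It is too small when optimal on-site demand has grown quickly, and too large when optimal on-site demand has fallen. The next lemma controls both errors. Let
$$r(x,u)=G(x)-\max_ag(x,u,a)$$
be the loss from fixing on-site demand at $u$.

**Lemma 3.** In a regular problem satisfying Assumption 1, the following hold.

(i) $r(x,\hat u(x)/K)\le\beta G_s(x)$.

(ii) If $y<x$ and $u^*(y)/K>u^*(x)$, then $r(x,u^*(y)/K)\le\beta G_s(x)$.

The rule $(e,b)$ can therefore lose much only when selling on site alone earns much. This suggests averaging the two.

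**Proposition 1.** Let Assumption 1 hold and let $\rho=K/(2K-1)$. There are nondecreasing feasible functions $u(x),a(x)$ with $g(x,u(x),a(x))\ge\rho G(x)$ for every $x$. In a regular problem one can take
$$u(x)=\rho\,e(x)+(1-\rho)\,v(x),\qquad a(x)=\rho\,b(x). \tag{5}$$

**Theorem 1.** Let Assumption 1 hold and let $W_t$ be given by (3) with $\rho=K/(2K-1)$. There is a monotone policy $\pi$ such that, for every $t$ and $I$,
$$V_t^\pi(I)-V_t^0(I)\ \ge\ W_t(I)-V_t^0(I)\ \ge\ \frac{K}{2K-1}\,\big(V_t(I)-V_t^0(I)\big).$$

The policy is deterministic and uses only the period and the current inventory. The loss does not compound over the horizon.

### 4.3 The Guarantee Cannot Be Improved

**Theorem 2.** Let $K>1$ and $\rho'>K/(2K-1)$. There is an instance, with a two-point distribution of nonnegative initial inventory, in which every monotone policy earns less than $\rho'$ times the optimal expected profit. The instance has $T=2$, costs (1) with $c_h=0$, no additive noise, $\epsilon_{s,t}\le K$ and $\epsilon_{\ell,t}\equiv1$. In particular, Assumption 1 holds and gain equals profit.

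The mechanism is as follows. With an empty store and a delivery due next period, the firm should promise that delivery to distant customers. With some stock in the store, it should sell at the much higher on-site price and keep the delivery in reserve against a surge in store demand. A monotone policy cannot reduce long-distance sales as stock rises, so it must compromise at both inventory levels.

**Remark 1.** The instance uses linear revenues and two-point noise. Profits are uniformly continuous under small perturbations of these data, so the conclusion persists with strictly concave revenues and continuous distributions. The instance also shows that, in our model, additive long-distance noise does not make optimal prices monotone; compare Remark 2 of [6].

A sizable loss does not require rare surges.

**Example 1.** Let $T=2$, $\alpha=1$, $q_1=0$, $q_2=1$, $c_h=0$ and $c_p=1$, with no additive noise and no sales in period 2. In period 1 let $R_s(d)=d$ and $R_\ell(d)=\zeta d$ on $[0,1]$. Let $\epsilon_\ell\equiv1$ and let $\epsilon_s$ be uniform on $[0,2]$. For small $\zeta$ and large $c_e$, no monotone policy earns 79% of the optimal profit at both $I=0$ and $I=1$.

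### 4.4 Many Markets and Arbitrary Correlation

Now allow $n\ge2$ markets, each either on-site or long-distance and each with its own revenue and noise. The cost $H_t$ is charged after total on-site demand is subtracted. The multiplicative factors are all at most $K$, and their joint distribution within a period is arbitrary.

Let $\rho_n(K)$ be the supremum of the numbers $\rho$ such that every instance has a monotone policy with $V_t^\pi-V_t^0\ge\rho(V_t-V_t^0)$ for all $t$ and $I$.

**Theorem 3.** For $n\ge2$ and $K>1$,
$$\max\Big\{\frac1n,\frac1K\Big\}\ \le\ \rho_n(K)\ \le\ \frac{n+K-2}{nK-1}.$$
The guarantee $1/n$ needs no bound on the noise. The upper bound holds even when all markets have the same delay and their factors increase with one common shock, given a suitable concave terminal value. Consequently
$$\inf_n\rho_n(K)=\frac1K,\qquad \inf_K\rho_n(K)=\frac1n .$$

The upper bound is at most $1/n+1/K$, so the two bounds differ by at most a factor of two. For $n=2$ it equals $K/(2K-1)$. Hence Theorem 1 is tight even when $H_t\equiv0$, so that the delay plays no role.

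## 5 Discussion and Conclusion

Table 1 collects the results.

**Table 1.** Worst-case fraction of the optimal gain attained by monotone policies.

| Markets | Dependence | Bound on noise factors | Fraction |
|---|---|---|---|
| Two | Independent, or condition (2) | On-site factor $\le K$ | Exactly $K/(2K-1)$ |
| $n$ | Arbitrary | None | Exactly $1/n$ |
| Any number | Arbitrary | All $\le K$ | Exactly $1/K$ |
| $n$ | Arbitrary | All $\le K$ | Between $\max\{1/n,1/K\}$ and $\frac{n+K-2}{nK-1}$ |

For a dual market retailer satisfying (2), the worst-case cost of monotone prices is set by how far store demand can exceed its forecast. Volatility in the long-distance market does not add to it.

The guarantee also applies to sourcing. Reverse the sign of inventory and read revenues as negative ordering costs; we never required revenues to increase. The result is a model with two suppliers, with lead times zero and one. Suppose their proportional yields are independent and lie in $[0,1]$, and the faster supplier has mean yield $\bar y>0$. Then $K=1/\bar y$, and orders that are nonincreasing in inventory attain at least $1/(2-\bar y)$ of the optimal savings over never ordering.

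Our ratios concern gain. When holding costs make $V_t^0$ very negative, the inequality $V_t^\pi\ge W_t$ is the more informative part of Theorem 1. We have not determined $\rho_n(K)$ exactly when $n$ and $K$ are both finite. In particular, we do not know whether condition (2) can be removed from Theorem 1. Lost sales and longer delays are outside the present analysis.

## A Appendix: Proofs

We use the *chord bound*: if $c$ is convex, $0\le Y\le\bar Y$ for a constant $\bar Y$, and $\mathbf EY=\theta\bar Y$ with $\theta\in[0,1]$, then $\mathbf Ec(Y)\le\theta c(\bar Y)+(1-\theta)c(0)$.

**Proof of Lemma 1.** (i) If $W_{t+1}$ is concave and Lipschitz, then $J_t^{W_{t+1}}$ is jointly concave in $(I,d)$ and Lipschitz in $I$ uniformly in $d$. Both properties pass to $W_t$.

(ii) Consider the firm that must close with probability $1-\rho$. Its optimal value is $W_t$, even if it may randomize and observe past noise. Let it run the optimal policy of the original problem on a virtual inventory, updated as though it never closed. It implements the virtual decisions whenever it is open.

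Condition on all the noise. The virtual decisions are then fixed and independent of the closures, so expected revenue is $\rho$ times virtual revenue. Each inventory cost, and the negative of the terminal value, is a convex function of a sum $Y$ of implemented terms $\epsilon_{i,t'}d_{i,t'}$. If $\bar Y$ is the corresponding virtual sum, then $0\le Y\le\bar Y$ and $Y$ has conditional mean $\rho\bar Y$. By the chord bound, the expected profit is at least $\rho V_t+(1-\rho)V_t^0$.

(iii) If $V^\pi_{t+1}\ge W_{t+1}$, then $V_t^\pi(I)\ge J_t^{W_{t+1}}(I,d_t(I))\ge W_t(I)$. $\square$

**Proof of Lemma 2.** We have $0\le\hat u\le u^*$, and $\hat u(x')\le\hat u(x)+x'-x$ for $x'\ge x$. Therefore $e$ is feasible and
$$0\le e(x')-e(x)\le(x'-x)/K .$$
Hence $x-\epsilon e(x)$ is nondecreasing for every $\epsilon\in[0,K]$. Since $C$ is convex, $g(x,e(x),a)$ has increasing differences in $(x,a)$, so its unique maximizer $b(x)$ is nondecreasing. Likewise $g(x,u,0)$ has increasing differences in $(x,u)$, so $v$ is nondecreasing. $\square$

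**Proof of Lemma 3.** We first express the gain at $x$ in terms of the optimality conditions at a level $y\le x$. Put
$$\delta=x-y,\qquad(u_0,a_0)=(u^*(y),a^*(y)),\qquad(u_1,a_1)=(u^*(x),a^*(x)).$$
Taylor's formula gives, for $z\ge0$,
$$C(x-z)-C(x)=-C'(x)z+\int_0^\infty(z-\tau)^+C''(x-\tau)\,d\tau ,$$
and the same holds for $H$.

Call a pair $(\tau,\chi)\in(0,\infty)\times\{0,1\}$ a *layer*. Give layers with $\chi=0$ the measure $H''(x-\tau)\,d\tau$, and those with $\chi=1$ the measure $C''(x-\tau)\,d\tau$. These measures are nonnegative and finite. Write $\langle\cdot\rangle$ for expectation over $(\epsilon,\eta)$ followed by integration over layers. Define
$$Z=Z(u,a)=\epsilon u+\chi\eta a,\qquad X=\mathbf 1\{Z(u_0,a_0)+\delta\ge\tau\},$$
$$B(u)=R(u)+u\big(H'(x)+C'(x)-\langle\epsilon X\rangle\big),\qquad A(a)=Q(a)+a\big(C'(x)-\langle\chi\eta X\rangle\big).$$
Then
$$g(x,u,a)=B(u)+A(a)+\langle XZ-(Z-\tau)^+\rangle. \tag{6}$$

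The functions $A,B$ are concave and vanish at zero. Since $C'(y-z)=C'(x)-\int_0^{z+\delta}C''(x-\tau)\,d\tau$, and likewise for $H$, we have
$$B'(u_0)=\partial_ug(y,u_0,a_0),\qquad A'(a_0)=\partial_ag(y,u_0,a_0).$$
Thus $u_0$ maximizes $B$ and $a_0$ maximizes $A$ on their feasible intervals, including when they are endpoints.

We record three facts. First, $XZ-(Z-\tau)^+\le X\tau$, so
$$G(x)\le B(u_1)+A(a_0)+\langle X\tau\rangle. \tag{7}$$
Second, if $u\le u_0+\delta/K$ and $a\le a_0$, then $Z\le Z(u_0,a_0)+\delta$. In that case $Z<\tau$ whenever $X=0$, and hence
$$XZ-(Z-\tau)^+=X\min\{Z,\tau\}. \tag{8}$$
Third, condition (2) gives, in each layer,
$$\mathbf EX\le\mathbf E[\epsilon X]. \tag{9}$$

*Part (i).* Choose $y$ attaining the minimum that defines $\hat u(x)$. Put $w=\hat u(x)/K$, so that
$$Kw=u_0+\delta\le u_1 .$$
Write $r=r(x,w)$ and $f=g(x,w,0)$. Submodularity gives
$$r\le g(x,u_1,a_1)-g(x,w,a_1)\le g(x,u_1,0)-f\le G_s(x)-f. \tag{10}$$

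We next show that $r\le(K-1)f$. Identity (8) applies at both $(w,a_0)$ and $(w,0)$. Using $r\le G(x)-g(x,w,a_0)$ with (6) and (7), we obtain
$$r\le B(u_1)-B(w)+\langle X(\tau-\epsilon w-\chi\eta a_0)^+\rangle,\qquad f=B(w)+\langle X\min\{\epsilon w,\tau\}\rangle .$$
On $\{X=1\}$ both $\tau-\chi\eta a_0$ and $\epsilon w$ are at most $\epsilon u_0+\delta$. On that event, therefore,
$$(\tau-\epsilon w-\chi\eta a_0)^++\min\{\epsilon w,\tau\}\le\min\{\tau,\epsilon u_0+\delta\}.$$
It follows that
$$r+f\le B(u_1)+\langle X\min\{\tau,\epsilon u_0+\delta\}\rangle. \tag{11}$$

Since $u_0\le Kw\le u_1$, concavity gives $B(u_1)\le B(Kw)\le KB(w)$. For the last term of (11) we use (9) layer by layer. If $\tau\le Kw$, then $\min\{\epsilon w,\tau\}\ge\epsilon\tau/K$, so
$$\tau\,\mathbf EX\le\tau\,\mathbf E[\epsilon X]\le K\,\mathbf E[X\min\{\epsilon w,\tau\}].$$
If $\tau>Kw$, then $\min\{\epsilon w,\tau\}=\epsilon w$, so
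$$\mathbf E[X(\epsilon u_0+\delta)]\le(u_0+\delta)\,\mathbf E[\epsilon X]=K\,\mathbf E[X\min\{\epsilon w,\tau\}].$$
The right side of (11) is thus at most $Kf$, and $r\le(K-1)f$. Adding $K-1$ times (10) yields $Kr\le(K-1)G_s(x)$.

*Part (ii).* Now put $w=u_0/K>u_1$. Define $\tilde g(u,a)$ for all $u\ge0$ by the right side of (6), with $B(u)$ replaced by $B(\min\{u,u_0\})$. This function is concave, because $B$ is nondecreasing on $[0,u_0]$. It agrees with $g(x,u,a)$ when $u\le u_0$.

Let $\tilde u=u_0+\delta/K$, which need not be feasible. Choose $\theta\in(0,1]$ with $w=(1-\theta)u_1+\theta\tilde u$. Then
$$\theta=\frac{w-u_1}{\tilde u-u_1}\le\frac{w}{\tilde u}=\frac{u_0}{Ku_0+\delta},\qquad\text{so}\qquad\theta\epsilon\le1\quad\text{and}\quad\theta\delta\le u_0. \tag{12}$$
The point $(w,(1-\theta)a_1+\theta a_0)$ is feasible, and $u_1<w\le u_0$. By concavity of $\tilde g$, its gain at $x$ is at least $(1-\theta)G(x)+\theta\tilde g(\tilde u,a_0)$. From (7), (8) and $B(u_1)\le B(u_0)$ we get
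$$r(x,w)\le\theta\,\big\langle X\,(\tau-Z(\tilde u,a_0))^+\big\rangle .$$
On $\{X=1\}$ we have $\tau-Z(u_0,a_0)\le\min\{\tau,\delta\}$, and hence
$$(\tau-Z(\tilde u,a_0))^+\le\big(\min\{\tau,\delta\}-\epsilon\delta/K\big)^+\le(1-\epsilon/K)\min\{\tau,\delta\}.$$
By (9), $\mathbf E[(1-\epsilon/K)X]\le\beta\,\mathbf E[\epsilon X]$. Using (12),
$$r(x,w)\le\beta\,\langle X\,\theta\epsilon\min\{\tau,\delta\}\rangle\le\beta\,\langle X\min\{\tau,\epsilon u_0\}\rangle\le\beta\,g(x,u_0,0)\le\beta\,G_s(x).$$
The third inequality follows from (6), (8) and $B(u_0)\ge0$. $\square$

**Proof of Proposition 1.** Suppose first that the problem is regular, and fix $x$. The function $r(x,\cdot)$ is continuous and convex. So the set of feasible $u$ with $r(x,u)\le\beta G_s(x)$ is a closed interval $[u_-,u_+]$, and it contains $u^*(x)$.

Lemma 3(i) gives $e(x)\ge\hat u(x)/K\ge u_-$. For each $y\le x$, either $u^*(y)/K\le u^*(x)$ or Lemma 3(ii) applies. In both cases $u^*(y)/K\le u_+$. Since $\hat u\le u^*$, we obtain $e(x)\le u_+$. Therefore
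$$g(x,e(x),b(x))\ge G(x)-\beta G_s(x).$$
Rule (5) is monotone by Lemma 2. By concavity and $1-\rho=\rho\beta$, its gain is at least
$$\rho\big(G(x)-\beta G_s(x)\big)+(1-\rho)G_s(x)=\rho G(x).$$

In general, replace each revenue function by its $k$th Bernstein polynomial minus $d^2/k$, and smooth $H,C$ with a mollifier of width $1/k$. The resulting problems are regular, and their gain functions converge uniformly to $g$. By Helly's selection theorem, a subsequence of their rules (5) converges pointwise to nondecreasing feasible functions. The inequality passes to the limit. $\square$

**Proof of Theorem 1.** In each period apply Proposition 1 with continuation value $W_{t+1}$, which Lemma 1(i) permits. The resulting monotone policy satisfies the hypothesis of Lemma 1(iii). Parts (iii) and (ii) of that lemma give the two inequalities. $\square$

**Proof of Theorem 2.** Fix $0<\zeta<1/K$. Take $\alpha=1$, $q_1=0$, $q_2=\beta$, $c_p=1$ and $c_e=1/\zeta$, and set both demand limits to zero in period 2. In period 1 let
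$$R_s(u)=u\ \text{ on }[0,1/K],\qquad R_\ell(a)=\zeta a\ \text{ on }[0,\beta].$$
Let $\epsilon_s=K$ with probability $\zeta$, and $\epsilon_s=(1-\zeta K)/(1-\zeta)\in[0,1]$ otherwise. The profit from initial inventory $I$ is
$$\Pi(I,u,a)=u+\zeta a-\mathbf E(\epsilon_su-I)^+-(1+c_e)\,\mathbf E(\epsilon_su+a-I-\beta)^+ .$$
At $I=0$,
$$\Pi(0,u,a)\le\zeta a,\qquad\Pi(0,0,\beta)=\zeta\beta .$$
At $I=1/K$,
$$\Pi(1/K,u,a)\le u+\zeta-(Ku+a-1)^+\le\frac{1-a}{K}+\zeta,\qquad\Pi(1/K,1/K,0)\ge\frac1K-\zeta .$$

Give the levels $0$ and $1/K$ the weights $1/\zeta$ and $K$. The weighted optimal profit is at least $1+\beta-K\zeta$. The weighted profit of a monotone policy is at most
$$a(0)+1-a(1/K)+K\zeta\le1+K\zeta .$$
The ratio of these bounds tends to $1/(1+\beta)$ as $\zeta\to0$. Normalizing the weights gives the initial distribution. $\square$

**Verification of Example 1.** Suppose a monotone policy attains a fraction $\rho'\in(0,1]$ at both levels. At $I=0$ its profit is at most $\zeta a(0)$ and the optimum is $\zeta$, so $a(1)\ge a(0)\ge\rho'$.

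At $I=1$ the action $(1,0)$ earns $3/4$, and any action earns at most
$$\mathbf E\min\{\epsilon_su,1\}+\zeta-c_e\,\mathbf E(\epsilon_su+a-2)^+.$$
As $c_e\to\infty$, positive profit forces $2u+a\le2+o(1)$, so $u\le1-\rho'/2+o(1)$. The function $\mathbf E\min\{\epsilon_su,1\}$ is increasing and equals $1-1/(4u)$ for $u\ge1/2$. Letting also $\zeta\to0$ gives
$$\frac{3\rho'}{4}\le1-\frac1{4-2\rho'},$$
that is, $\rho'\le(5-\sqrt7)/3<0.79$. $\square$

**Proof of Theorem 3.** Lemma 1 and the limiting argument for Proposition 1 hold unchanged for $n$ markets. For the guarantees it therefore suffices to treat a regular one-period gain $g(x,d)$, with maximum $G(x)$.

*The guarantee $1/n$.* Let $v_i(x)$ and $G_i(x)$ be the optimal demand and gain when only market $i$ is open. Each $v_i$ is nondecreasing, as in Lemma 2. Since $g(x,\cdot)$ is submodular and vanishes at zero, $G\le\sum_iG_i$. By concavity, the rule $(v_1,\dots,v_n)/n$ earns at least $\sum_iG_i/n\ge G/n$.

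*The guarantee $1/K$.* Let $\bar g$ be the gain with every noise factor replaced by one. Jensen's inequality gives $g\le\bar g$.

The maximizer $\bar u(x)$ of $\bar g$ is nondecreasing, by the argument for additive noise in [6]. To see this, allocate stock to the markets one at a time, on-site markets first. Each step maximizes $R_i(d)+F_i(z-d)$, where $z$ is the remaining stock and $F_i$ is concave. Both the maximizer $d$ and the remainder $z-d$ are nondecreasing in $z$, which proves the claim.

Use the rule $\bar u(x)/K$. Its revenue is at least $1/K$ times that of $\bar u(x)$. For any set of markets, its demand $\sum\epsilon_i\bar u_i/K$ lies in $[0,\sum\bar u_i]$ and has mean $\sum\bar u_i/K$. The chord bound, applied to both costs, gives
$$g(x,\bar u(x)/K)\ge\bar g(x,\bar u(x))/K\ge G(x)/K .$$

*The upper bound.* Take one period with $\alpha=1$, $q_1=0$, $H_1\equiv0$ and no additive noise. Fix $0<\zeta<1/n$. Put $\delta_1=0$ and $m_1=1$, and for $2\le i\le n$ put
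$$\delta_i=\zeta^{\,n+1-i},\qquad m_i=\frac{m_1+\dots+m_{i-1}}{\zeta\delta_i}.$$
Let $x_i=1+\delta_1+\dots+\delta_i$ for $1\le i\le n$.

Fix an event of probability $1/K$. Let $N_i$ equal $1$ on this event and $\delta_i$ off it. Market $i$ has noise factor $N_i/\mathbf EN_i\le K$, demand limit $\mathbf EN_i$, and revenue $m_i+\dots+m_n$ per unit. If it uses the fraction $y_i$ of its limit, its demand is $y_iN_i$. The terminal value is $-C$, where
$$C(z)=Mz^-+\sum_{j=2}^nm_j(z-x_{j-1})^-$$
and $M$ is chosen below. With $S_j=\sum_{k\le j}y_kN_k$, the gain at $x_i$ is
$$m_1\mathbf ES_1+\sum_{j=2}^nm_j\,\mathbf E\Big[S_j-\big(S_n-(x_i-x_{j-1})^+\big)^+\Big]-M\,\mathbf E(S_n-x_i)^+. \tag{13}$$

The terms with $j>i$ and the last term are nonpositive. They vanish when market $i$ alone is used. At $x_1$, therefore, the gain is at most $y_1/K$ and the optimum is $1/K$.

For $i\ge2$, the terms with $j<i$, including the first term, have total absolute value at most $n\zeta m_i\delta_i$. The term $j=i$ is at most
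$$m_i\,\mathbf E\min\{S_i,\delta_i\}\le m_i\delta_i\big(1/K+\beta y_i+n\zeta\big).$$
It equals $m_i\delta_i$ when market $i$ alone is used, with $y_i=1$.

Suppose a monotone rule attains a fraction $\rho>0$ at all the levels $x_i$. Then
$$y_1(x_1)\ge\rho,\qquad 1/K+\beta y_i(x_i)+2n\zeta\ge\rho(1-n\zeta)\quad(i\ge2).$$
Its gain at $x_n$ is positive. For $M$ large enough, (13) then forces $\sum_iy_i(x_n)\le x_n+\zeta\le1+n\zeta$. Monotonicity gives $y_i(x_n)\ge y_i(x_i)$. If $\rho$ is attainable for every $\zeta$, letting $\zeta\to0$ yields
$$\rho+(n-1)\,\frac{\rho-1/K}{\beta}\le1,$$
which is $\rho\le(n+K-2)/(nK-1)$. The two infima follow by letting $n$ or $K$ tend to infinity. $\square$
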